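# A Short Proof of Efficiency for the Optimal Treatment Value under a Resource Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

When only a fixed fraction of a population can be treated, the best attainable mean outcome is called the optimal resource-constrained value. Luedtke and van der Laan (2015) proved that a targeted estimator of this value is regular, asymptotically linear and efficient. Most of their work goes into differentiating the value, which they do by following the optimal rule and its threshold as the distribution is perturbed. We prove their theorem without solving any perturbed optimization problem. Double robustness gives one expansion that holds uniformly over all treatment rules. Dominated convergence turns it into an upper bound, and an explicit adjustment of the unperturbed rule gives the matching lower bound. The proof needs no density at the threshold. Under strong positivity, it covers every submodel that is differentiable in quadratic mean.

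# 1 Introduction

Consider assigning a binary treatment on the basis of baseline covariates when supplies suffice for only a proportion $\kappa$ of the population. The best rule treats those whose conditional average treatment effect, or blip, exceeds a threshold determined by $\kappa$. Its mean outcome is the optimal resource-constrained (R-C) value. Luedtke and van der Laan (2015), hereafter LvdL, proposed a targeted minimum loss-based estimator (TMLE) of this value. Their main result, Theorem 4, says that it is regular and asymptotically linear (RAL) and is efficient among RAL estimators. The difficulty lies in their Theorem 3, on pathwise differentiability, because perturbing the distribution changes both the objective and the set of affordable rules.

Several related problems have since been studied. Qiu et al. (2022) extended the result to random treatment costs, and Levis et al. (2024) treated limits on the number of people contacted, under margin conditions. Kallus (2022) used the dual formula of Rockafellar and Uryasev (2000) to estimate tail averages of the blip, assuming a smooth distribution function at the threshold. Feng et al. (2026) obtained Hadamard derivatives for constrained allocation through geometric measure theory. Park et al. (2026) passed from a uniform expansion of policy values to the derivative of their supremum over a fixed policy class. Our upper bound is in the same spirit, although our class of rules moves with the distribution.

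The optimization literature has a general strategy for moving constraints: bound the perturbed value on one side by a Lagrangian, and on the other by a nearby feasible point (Gauvin and Tolle, 1977; Bonnans and Shapiro, 2000). We borrow this strategy. We also borrow the comparison argument of Neyman and Pearson (1933) and the double robustness of augmented inverse probability weighting (Robins et al., 1994; van der Laan and Robins, 2003).

Our contribution is to combine these ideas so that the blip, the threshold and the optimal rule are needed only at the true distribution. We prove both theorems of LvdL, under weaker hypotheses, without appealing to their lemmas or to any duality or envelope theorem. Beyond elementary integration theory, we quote only a standard lemma on Donsker classes and Le Cam's third lemma. Neither is used in the differentiability proof.

Section 2 introduces the value and its Lagrangian, and Section 3 recalls the estimator. Section 4 gives the canonical gradient, and Section 5 gives the main theorem. Section 6 compares the argument with other proofs. The appendix contains the proofs. Theorems 3 and 4 and conditions C1) through C10) are numbered as in LvdL.

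# 2 The optimal R-C rule and its Lagrangian

The data are $n$ i.i.d. copies of $O=(W,A,Y)\sim P_0$, with covariates $W$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. We write $Pf=\int f\,dP$, let $P_n$ be the empirical distribution, and put

$$\bar Q_P(a,w)=E_P[Y\mid A=a,W=w],\qquad g_P(a|w)=Pr_P(A=a\mid W=w).$$

The model $\mathcal M$ may restrict $g_P$ and is otherwise nonparametric. We use versions of $\bar Q_P$ that lie in $[0,1]$ everywhere. A subscript $0$ refers to $P_0$.

Treatment decisions may depend on a given function $V$ of $W$. A stochastic rule enters the problem only through its treatment probabilities, so a *rule* will be a measurable function $v\mapsto d(v)\in[0,1]$. Write $d(1|v)=d(v)$, $d(0|v)=1-d(v)$ and $Q^d(w)=\sum_a d(a|v)Q(a,w)$. For fixed $\kappa\in(0,1)$, the value of $d$ and the optimal R-C value are

$$\Psi_d(P)=P\bar Q_P^d,\qquad \Psi(P)=\sup\{\Psi_d(P):Pd\le\kappa\}.$$

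We call $d$ *feasible* at $P$ if $Pd\le\kappa$. At the true distribution, define

$$b_0(v)=E_{P_0}[\bar Q_0(1,W)-\bar Q_0(0,W)\mid V=v],\qquad S_0(t)=Pr_0(b_0(V)>t),$$

$$\eta_0=\inf\{t:S_0(t)\le\kappa\},\qquad \tau_0=\max\{\eta_0,0\}\in[0,1],\qquad d_0=I(b_0>\tau_0).$$

LvdL impose the following conditions.

- C1) $0<g_0(1|W)<1$ almost surely.
- C2) $b_0(V)$ has a finite, positive density at $\eta_0$, that is, $-\infty<S_0'(\eta_0)<0$.
- C3) $S_0$ is continuous near $\eta_0$.
- C4) $Pr_0(b_0(V)=t)=0$ for all $t$ in a neighborhood of $\tau_0$.

From C2) through C4) we retain only two consequences.

- T1) $Pr_0(b_0(V)=\tau_0)=0$.
- T2) $S_0(t)<\kappa$ for every $t>\eta_0$.

Condition T1) is part of C4). Condition T2) follows from C2), because $S_0$ is nonincreasing and $S_0(\eta_0)\le\kappa$ by right continuity.

These conditions leave two cases. If $\eta_0<0$, then T2) gives

$$\tau_0=0\quad\text{and}\quad P_0d_0<\kappa. \tag{1}$$

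If $\eta_0\ge0$, then $\tau_0=\eta_0$ and

$$S_0(\tau_0-\gamma)>\kappa>S_0(\tau_0+\gamma)\ \text{ for all }\gamma>0,\quad\text{and}\quad P_0d_0=S_0(\tau_0)=\kappa. \tag{2}$$

The inequalities in (2) come from the definition of $\eta_0$ and from T2). The equality follows on letting $\gamma\downarrow0$, since T1) makes $S_0$ continuous at $\tau_0$.

We work with the Lagrangian

$$L_d(P)=\Psi_d(P)-\tau_0(Pd-\kappa),$$

whose multiplier stays at $\tau_0$ whatever $P$ is. For $d$ feasible at $P$,

$$\Psi_d(P)\le L_d(P),\quad\text{with equality if }\tau_0=0\text{ or }Pd=\kappa. \tag{3}$$

**Lemma 1.** *Under C1), T1) and T2), we have $\Psi(P_0)=\Psi_{d_0}(P_0)$, and every rule $d$ satisfies*

$$L_d(P_0)-\Psi(P_0)=P_0[(d-d_0)(b_0-\tau_0)].$$

# 3 The estimator of the optimal R-C value

The TMLE of LvdL is built in three steps.

1. Form estimates $\bar Q_n$, $b_n$ and $g_n$ of $\bar Q_0$, $b_0$ and $g_0$.
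2. Compute a threshold $\tau_n$ as in Section 2, using the empirical distribution of $b_n(V)$. Let $d_n$ treat those with $b_n>\tau_n$, randomizing at ties if $\tau_n>0$.
3. Update $\bar Q_n$ to $\bar Q_n^*$ by logistic regression of $Y$ on the single covariate $d_n(A|V)/g_n(A|W)$, with offset $\operatorname{logit}\bar Q_n(A,W)$.

Let $P_n^*$ have outcome regression $\bar Q_n^*$, treatment mechanism $g_n$ and the empirical marginal of $W$. The estimate is $\hat\Psi=\Psi_{d_n}(P_n^*)$. The details of the construction, including the handling of ties, matter only through conditions C6) to C10) below.

# 4 The canonical gradient

For a rule $d$, a function $Q$ with values in $[0,1]$ and a treatment mechanism $g>0$, let

$$F_d(Q,g)(o)=\frac{d(a|v)}{g(a|w)}\{y-Q(a,w)\}+Q^d(w)-\tau_0\{d(v)-\kappa\}.$$

This function is affine in $d(v)$ and satisfies $|F_d(Q,g)|\le 3/g$, where $g$ stands for $g(a|w)$. Put

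$$D(d,P)=F_d(\bar Q_P,g_P)-\Psi_d(P),\qquad D_0=D(d_0,P_0).$$

In the notation of LvdL, $D(d,P)$ is $D(d,\tau_0,P)$.

Under C1), take a version of $g_0$ that is positive everywhere. A family $\{P_\epsilon\}\subset\mathcal M$, indexed by $\epsilon$ near zero, is a *path with score $h$* if $P_0|h/g_0|$ and $P_\epsilon(1/g_0)$ are finite and

$$(P_\epsilon-P_0)f=\epsilon P_0[hf]+o(\epsilon)\quad\text{uniformly over }|f|\le 1/g_0. \tag{4}$$

Taking $f=1$ shows that $P_0h=0$. This definition covers two familiar families.

*Bounded submodels.* LvdL differentiate along

$$dP_\epsilon=(1+\epsilon H_W)(1+\epsilon H_Y)\,dP_0, \tag{5}$$

where $H_W(W)$ and $H_Y(O)$ are bounded, $P_0H_W=0$ and $E_{P_0}[H_Y\mid A,W]=0$. These submodels leave $g_0$ unchanged and so lie in $\mathcal M$. They satisfy (4) with $h=H_W+H_Y$, because $P_0(1/g_0)=2$.

*Submodels differentiable in quadratic mean.* Here the densities satisfy $\sqrt{p_\epsilon}=(1+\epsilon h/2)\sqrt{p_0}+o(\epsilon)$ in $L^2$, with $h\in L^2(P_0)$. Squaring gives $p_\epsilon=(1+\epsilon h)p_0+o(\epsilon)$ in $L^1$. Hence (4) holds whenever $g_0$ is bounded away from zero.

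The Lagrangian can be differentiated for all rules at once.

**Lemma 2.** *Under C1), along any path with score $h$,*

$$L_d(P_\epsilon)=L_d(P_0)+\epsilon P_0[hF_d(\bar Q_0,g_0)]+o(\epsilon)\quad\text{uniformly over all rules }d.$$

Together with Lemma 1, this determines the derivative of the constrained supremum.

**Theorem 3.** *Assume C1), T1) and T2), as is the case under C1) through C4). Along any path with score $h$,*

$$\Psi(P_\epsilon)=\Psi(P_0)+\epsilon P_0[hD_0]+o(\epsilon).$$

*Moreover, $P_0D_0=0$, and if $P_0D_0^2<\infty$, then $D_0$ lies in the $L^2(P_0)$ closure of the scores of (5). It is then the canonical gradient of $\Psi$ at $P_0$.*

Square integrability is part of the definition of a gradient and is left implicit in Theorem 3 of LvdL. It is automatic in the main theorem, where $D_0$ is bounded.

# 5 Results about the estimator

## 5.1 Asymptotic linearity and efficiency

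Define the remainders

$$R_{10}(d,P)=P_0\sum_a d(a|V)\Big(1-\frac{g_0(a|W)}{g_P(a|W)}\Big)(\bar Q_P-\bar Q_0)(a,W),$$

$$R_{20}(d)=P_0[(d-d_0)(b_0-\tau_0)],$$

and abbreviate $R_n=R_{10}(d_n,P_n^*)+R_{20}(d_n)$ and $D_n=D(d_n,P_n^*)$. The remaining conditions of LvdL are these.

- C5) For some $\delta>0$, $\delta<g_0(1|W)<1-\delta$ almost surely.
- C6) For some $\delta>0$, with probability tending to one, $\delta<g_n(1|W)<1-\delta$ holds $P_0$-almost surely.
- C7) $R_n=o_{P_0}(n^{-1/2})$.
- C8) $P_0(D_n-D_0)^2=o_{P_0}(1)$.
- C9) With probability tending to one, $D_n$ lies in a fixed $P_0$-Donsker class.
- C10) $P_nD_n=o_{P_0}(n^{-1/2})$.

**Theorem 4.** *Assume T1), T2) and C5) through C10), as is the case under C2) through C10). Then*

$$\hat\Psi-\Psi(P_0)=\frac1n\sum_{i=1}^nD_0(O_i)+o_{P_0}(n^{-1/2}).$$

*The estimator $\hat\Psi$ is regular along every submodel of $\mathcal M$ that is differentiable in quadratic mean at $P_0$, and it is efficient among RAL estimators of $\Psi(P_0)$.*

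## 5.2 Discussion of the conditions

**Conditions T1) and T2).** The absence of an atom at the threshold gives the upper bound in Theorem 3. The presence of mass arbitrarily close to it on both sides, recorded in (2), gives the lower bound when the budget is exhausted. The amount of mass is immaterial, so the density at the threshold may be zero, infinite or undefined.

**Conditions C5) through C10).** These are unchanged from LvdL, whose Section 5.2 discusses how to verify them.

# 6 Discussion

LvdL first solve the constrained problem at an arbitrary distribution, including its ties. Along a submodel, they then expand the blip, show that its quantile converges, and show that an active constraint stays active. They use the density in C2) to obtain an $O(\epsilon)$ rate for the threshold, and finally bound the contribution of the set where the two optimal rules disagree. The gradient for a fixed rule is taken as known.

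Here the fixed-rule derivative is proved in Lemma 2, and the other steps are replaced by two inequalities. Our final passage to the estimator is the standard one, which LvdL also use.

One could instead apply an envelope theorem for saddle points (Milgrom and Segal, 2002), or differentiate the dual formula of Rockafellar and Uryasev (2000). Those routes still need a derivative calculation like Lemma 2. They also need strong duality for the perturbed problems, and a compactness or convergence argument for the perturbed optimizers. The present proof needs neither: the upper bound holds for all feasible rules simultaneously, and the rule used for the lower bound is written down explicitly.

# References

J F Bonnans and A Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

K Feng, H Hong, and D Nekipelov. Statistical inference of optimal allocations I: regularities and their implications. arXiv:2403.18248, version of February 2026.

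J Gauvin and J W Tolle. Differential stability in nonlinear programming. *SIAM J. Control Optim.*, 15:294–311, 1977.

N Kallus. Treatment effect risk: bounds and inference. arXiv:2201.05893, 2022.

A W Levis, E Ben-Michael, and E H Kennedy. Intervention effects based on potential benefit. arXiv:2405.08727, 2024.

A R Luedtke and M J van der Laan. Optimal dynamic treatments in resource-limited settings. U.C. Berkeley Division of Biostatistics Working Paper 333, 2015. Published as: Optimal individualized treatments in resource-limited settings, *Int. J. Biostat.*, 12(1):283–303, 2016.

P Milgrom and I Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

J Neyman and E S Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philos. Trans. R. Soc. A*, 231:289–337, 1933.

S Park, W Lu, and S Yang. Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585, 2026.

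H Qiu, M Carone, and A Luedtke. Individualized treatment rules under stochastic treatment cost constraints. arXiv:2201.06669, 2022.

J M Robins, A Rotnitzky, and L P Zhao. Estimation of regression coefficients when some regressors are not always observed. *J. Am. Stat. Assoc.*, 89:846–866, 1994.

R T Rockafellar and S Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2(3):21–41, 2000.

M J van der Laan and J M Robins. *Unified Methods for Censored Longitudinal Data and Causality*. Springer, New York, 2003.

A W van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

# Appendix: Proofs

## Proofs for Section 2

*Proof of Lemma 1.* Since $d_0=I(b_0>\tau_0)$ and $0\le d\le1$,

$$(d-d_0)(b_0-\tau_0)=-|d-d_0|\,|b_0-\tau_0|. \tag{A.1}$$

Conditioning on $V$ gives $L_d(P_0)-L_{d_0}(P_0)=P_0[(d-d_0)(b_0-\tau_0)]\le0$. By (1) through (3), $d_0$ is feasible, and every feasible $d$ satisfies

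$$\Psi_d(P_0)\le L_d(P_0)\le L_{d_0}(P_0)=\Psi_{d_0}(P_0).$$

Hence $\Psi(P_0)=\Psi_{d_0}(P_0)=L_{d_0}(P_0)$. □

## Proofs for Section 4

We begin with the double robustness identity. Suppose $P(1/g)<\infty$. Given $W$, the first term of $F_d(Q,g)$ has mean $\sum_a d(a|V)(g_P/g)(a|W)(\bar Q_P-Q)(a,W)$ under $P$. Adding the other two terms gives

$$PF_d(Q,g)=L_d(P)+P\sum_a d(a|V)\Big(1-\frac{g_P(a|W)}{g(a|W)}\Big)(Q-\bar Q_P)(a,W). \tag{A.2}$$

In particular, $PF_d(Q,g)=L_d(P)$ if either $Q=\bar Q_P$ or $g=g_P$.

*Proof of Lemma 2.* Write $\bar Q_\epsilon=\bar Q_{P_\epsilon}$. The pair $(\bar Q_\epsilon,g_0)$ has the correct regression under $P_\epsilon$ and the correct treatment mechanism under $P_0$. By (A.2) and then (4),

$$L_d(P_\epsilon)-L_d(P_0)=(P_\epsilon-P_0)F_d(\bar Q_\epsilon,g_0)=\epsilon P_0[hF_d(\bar Q_\epsilon,g_0)]+o(\epsilon),$$

uniformly in $d$. It remains to replace $\bar Q_\epsilon$ by $\bar Q_0$. With $s=\operatorname{sign}(\bar Q_\epsilon-\bar Q_0)$, conditioning on $(A,W)$ and using (4) gives

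$$P_0|\bar Q_\epsilon-\bar Q_0|=(P_\epsilon-P_0)[s(Y-\bar Q_\epsilon)]\to0.$$

By C1), $\rho_\epsilon=\max_a|\bar Q_\epsilon-\bar Q_0|(a,W)\le1$ therefore tends to zero in $P_0$-probability. The replacement changes $P_0[hF_d(\bar Q_\epsilon,g_0)]$ by at most $2P_0[\rho_\epsilon|h|/g_0]$. This bound is free of $d$ and tends to zero by dominated convergence. □

*Proof of Theorem 3.* We may take $\epsilon\downarrow0$, since $\{P_{-\epsilon}\}$ is a path with score $-h$. Our goal is to show that

$$\Delta_\epsilon=\Psi(P_\epsilon)-\Psi(P_0)-\epsilon P_0[hD_0]$$

is $o(\epsilon)$. Let $G$ be the coefficient of $d(v)$ in the affine function $F_d(\bar Q_0,g_0)$. Then $|G|\le6/g_0$, so $P_0|hG|<\infty$, and

$$F_d(\bar Q_0,g_0)=\Psi(P_0)+D_0+(d-d_0)G.$$

Since $P_0h=0$, Lemmas 1 and 2 give, uniformly in $d$,

$$L_d(P_\epsilon)-\Psi(P_0)-\epsilon P_0[hD_0]=P_0\big[(d-d_0)(b_0-\tau_0+\epsilon hG)\big]+o(\epsilon). \tag{A.3}$$

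**Step 1: Upper bound.** By (A.1), the integrand on the right of (A.3) is at most $(\epsilon|hG|-|b_0-\tau_0|)_+$ for every $d$. Taking the supremum over rules feasible at $P_\epsilon$ and using (3),

$$\frac{\Delta_\epsilon}{\epsilon}\le P_0\Big(|hG|-\frac{|b_0-\tau_0|}{\epsilon}\Big)_++o(1).$$

The right side tends to zero by T1) and dominated convergence.

**Step 2: Lower bound.** In case (1), $d_0$ is feasible at $P_\epsilon$ for small $\epsilon$, and $\tau_0=0$. Thus $\Psi(P_\epsilon)\ge L_{d_0}(P_\epsilon)$, and (A.3) gives $\liminf\Delta_\epsilon/\epsilon\ge0$.

In case (2), the budget surplus $m_\epsilon=\kappa-P_\epsilon d_0=(P_0-P_\epsilon)d_0$ satisfies $|m_\epsilon|\le c\epsilon$ for small $\epsilon$, where $c=1+P_0|h|$. We spend the surplus, or recover the deficit, next to the threshold. Fix $\gamma>0$ and set

$$d=d_0+\frac{m_\epsilon}{P_\epsilon(B)}I_B,\qquad B=\begin{cases}\{\tau_0-\gamma<b_0\le\tau_0\},&m_\epsilon\ge0,\\ \{\tau_0<b_0\le\tau_0+\gamma\},&m_\epsilon<0.\end{cases}$$

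For each of the two sets, $P_\epsilon(B)\to P_0(B)>0$ by (4) and (2). As $d_0=0$ on the first set and $d_0=1$ on the second, $d$ takes values in $[0,1]$ for small $\epsilon$. By construction $P_\epsilon d=\kappa$, so $\Psi(P_\epsilon)\ge L_d(P_\epsilon)$. Now (A.3) gives

$$\frac{\Delta_\epsilon}{\epsilon}\ge-\frac{c}{P_\epsilon(B)}\big\{\gamma P_0(B)+\epsilon P_0|hG|\big\}+o(1)\longrightarrow-c\gamma.$$

Since $\gamma$ was arbitrary, $\liminf\Delta_\epsilon/\epsilon\ge0$. With Step 1, this proves the expansion.

**Step 3: The gradient is canonical.** Write $D_0=D_W+D_Y$, where

$$D_W=\bar Q_0^{d_0}-\tau_0(d_0-\kappa)-\Psi(P_0),\qquad D_Y=\frac{d_0(A|V)}{g_0(A|W)}\{Y-\bar Q_0(A,W)\}.$$

The first is a bounded function of $W$, with mean zero by Lemma 1. The second has mean zero given $(A,W)$. Hence $P_0D_0=0$, and $D_W+D_YI(g_0(A|W)>1/k)$ is the score of a submodel (5) for each $k\ge1$. If $P_0D_0^2<\infty$, these scores converge to $D_0$ in $L^2(P_0)$. □

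## Proofs for Section 5

We use two textbook results from van der Vaart (1998).

(a) *Lemma 19.24.* If random functions $f_n$ lie in a fixed $P_0$-Donsker class with probability tending to one, and $P_0(f_n-f)^2=o_{P_0}(1)$ for some $f\in L^2(P_0)$, then $(P_n-P_0)(f_n-f)=o_{P_0}(n^{-1/2})$.

(b) *Le Cam's third lemma (Example 6.7 with Lemma 25.14).* Suppose $T_n=\theta+P_n\phi+o_{P_0}(n^{-1/2})$, where $P_0\phi=0$ and $P_0\phi^2<\infty$. If $\{P_\epsilon\}$ is differentiable in quadratic mean with score $h$, then under i.i.d. sampling from $P_{1/\sqrt n}$, the law of $\sqrt n(T_n-\theta)$ converges to $N(P_0[h\phi],P_0\phi^2)$.

*Proof of Theorem 4.* On the event in C6), identity (A.2) and Lemma 1 give $P_0D_n=\Psi(P_0)+R_n-\hat\Psi$. Since $P_0D_0=0$, this rearranges to

$$\hat\Psi-\Psi(P_0)=P_nD_0+(P_n-P_0)(D_n-D_0)-P_nD_n+R_n.$$

The second term is $o_{P_0}(n^{-1/2})$ by C8), C9) and (a). So are the last two, by C10) and C7). This proves asymptotic linearity.

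By C5), $D_0$ is bounded and Theorem 3 applies to every submodel that is differentiable in quadratic mean. Let $T_n$ be any asymptotically linear estimator of $\Psi(P_0)$, with influence curve $\phi$. By (b) and Theorem 3, under sampling from $P_{1/\sqrt n}$,

$$\sqrt n\{T_n-\Psi(P_{1/\sqrt n})\}\rightsquigarrow N\big(P_0[h(\phi-D_0)],\,P_0\phi^2\big).$$

For $T_n=\hat\Psi$ we have $\phi=D_0$, so the limit does not depend on the submodel and $\hat\Psi$ is regular.

If $T_n$ is regular, even just along the submodels (5), then $\phi-D_0$ is orthogonal to their scores. By Theorem 3 it is also orthogonal to $D_0$. Therefore

$$P_0\phi^2=P_0D_0^2+P_0(\phi-D_0)^2\ge P_0D_0^2,$$

and $\hat\Psi$ is efficient. □
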